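# The lift-and-project ranks of stretched cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipták and Tunçel conjectured that every graph obtained from $K_n$ by repeatedly stretching vertices has $N_0$-rank and $N$-rank $n-2$. We show that the conjecture fails for all large $n$: the largest $N_0$-, $N$- and $N_+$-ranks of these graphs are all of order $n^2$. More precisely, if at most $b$ vertices have degree three or more, then each rank is at most $b-2$. For $b\ge n$ and $n\to\infty$, we prove that the largest possible rank is $(1-o(1))b$ if and only if $b=o(n^2)$. The main step is to construct, for every $\varepsilon>0$ and all large $b$, a graph on at most $b$ vertices, with degrees bounded in terms of $\varepsilon$, whose sufficiently long odd subdivisions have $N_+$-rank at least $(1-\varepsilon)b$. These sharp examples have very many vertices of degree two. Rank of order $n^2$ is also attained with maximum degree three and $O(n^2)$ vertices.

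**Key words.** Stable set problem – Lift-and-project – Semidefinite lifting – Vertex stretching – Odd subdivision

## 1. Introduction

We study how far the stretching of vertices can raise the ranks $r_0$, $r$ and $r_+$ that the procedures $N_0$, $N$ and $N_+$ of Lovász and Schrijver [14] assign to a graph. Lipták and Tunçel [13] proved that stretching never lowers these ranks. They also proved that two special cases, odd subdivision of an edge and subdivision of a star, keep $r_0$ and $r$ equal to $n-2$ when one starts from $K_n$. Their Conjecture 24 asserts the same for arbitrary stretchings.

The operation and its relatives were investigated further in [1, 3, 4, 8]. The closest result is due to Au and Tunçel [4], who raise the $N_+$-rank of $K_n$ from $1$ to $n-2$ by stretching $n-3$ vertices. We know of no earlier stretching of $K_n$, in the sense of [13], with a rank above $n-2$.

Section 2 fixes the notation. In Section 3 we give upper bounds, and we show that stretchings of $K_n$ contain induced odd subdivisions of all bounded-degree graphs with up to $cn^2$ vertices, where $c$ depends on the degree. Together with known linear lower bounds from parity equations [11, 15], this disproves the conjecture and gives the order $n^2$.

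Those lower bounds have small constants, and the rest of the paper is devoted to a sharp result. Section 4 contains a criterion for long odd subdivisions to have high $N_+$-rank. In Section 5 we encode a variable with finitely many values by 0-1 variables, so that every value stays available while almost all of the 0-1 variables are being fixed. In Section 6 we place these encodings on an expander. This gives bounded-degree graphs on which $N_+$ is asymptotically no better than deleting the vertices of degree at least three one by one.

Finally, in Section 7 we return to the stretchings of $K_n$ with at most $b$ such vertices. For $b\ge n$, we determine the order of their largest rank, and its asymptotic value whenever $b=o(n^2)$.

## 2. Notations and basic properties

Graphs are finite and simple. Vectors associated with a graph $G$ are indexed by $\{0\}\cup V(G)$, and $\mathbf e_v$ denotes a unit vector. A *stable vector* is the incidence vector of a stable set with a $0$th coordinate equal to $1$. Define the convex cones
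$$P_0:=\{y:\ 0\le y_v\le y_0\ \ \forall v\in V(G),\quad y_u+y_v\le y_0\ \ \forall uv\in E(G)\},$$
$$P_{k+1}:=\{Y\mathbf e_0:\ Y=Y^T\succeq0,\ \operatorname{diag}(Y)=Y\mathbf e_0,\quad Y\mathbf e_v,\,Y(\mathbf e_0-\mathbf e_v)\in P_k\ \ \forall v\in V(G)\}.$$
Every $P_k$ contains all stable vectors, and $r_+(G)$ is the least $k$ for which they generate $P_k$. Dropping positive semidefiniteness defines $r(G)$. If symmetry is also weakened to $Y\mathbf e_0=Y^T\mathbf e_0$, we get $r_0(G)$. Thus $r_+\le r\le r_0$.

To *stretch* a vertex $v$, split its neighbours into two nonempty disjoint sets $A_1,A_2$. Replace $v$ by adjacent vertices $v_1,v_2$, with $v_l$ joined to $A_l$. Then insert one new vertex either on the edge $v_1v_2$ (type (i)) or on each edge from $v_2$ to $A_2$ (type (ii)). Type (i) with $|A_1|=1$ is the odd subdivision of an edge. A *stretching of $K_n$* is the result of finitely many of these operations on $K_n$.

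A *branch vertex* is a vertex of degree at least three. We write $H^{(L)}$ for the graph obtained from $H$ by inserting $2L$ new vertices on every edge.

**Lemma 1.** *The following hold.*

(a) *No rank increases on passing to an induced subgraph* [13, Corollary 2].

(b) *Bipartite graphs have rank $0$, and $r_0(G)\le r_0(G-v)+1$ for every vertex $v$* [14].

(c) *No rank decreases under odd subdivision or stretching* [13, Theorems 16 and 25].

(d) *If $G$ contains no subdivision of $K_4$, then $r_0(G)\le1$* [6, 14].

## 3. Induced subgraphs of stretched cliques

We first record the upper bounds that we will match.

**Proposition 2.** *If $G$ is a stretching of $K_n$, $n\ge4$, with at most $b$ branch vertices, then*
$$r_0(G)\le\min\left\{b-2,\ \ b-\frac{b^2}{3b+n^2},\ \ \frac{(n-1)^2}{4}\right\}.$$

*Proof.* The bounds are nondecreasing in $b$, so assume that there are exactly $b$ branch vertices. Deleting all but three of them destroys every subdivision of $K_4$. Lemma 1(b) and (d) give the first bound.

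Stretching preserves 2-connectivity and $|E|-|V|$. Suppressing the vertices of degree two therefore yields a loopless multigraph with $b$ vertices and average degree at most $2+n^2/b$. By Turán's theorem it has a stable set of size at least $b^2/(3b+n^2)$. Deleting the other branch vertices from $G$ leaves a forest, which gives the second bound.

The graph $K_n$ has a 2-colouring with at most $(n-1)^2/4$ monochromatic edges. A 2-colouring extends through a stretching without changing their number. Deleting one end of each gives the third bound. □

The colouring in the next proof is a *harmonious colouring*. Bounds of this type for it go back to Lee and Mitchem [12].

**Lemma 3.** *Let $H$ have at most $b$ vertices, with all degrees between $1$ and $\Delta$. Let $n\ge5\Delta^2\sqrt b$ and $L\ge1$. Then $H^{(L)}$ is an induced subgraph of a stretching of $K_n$ that has at most $\max\{n,b\}$ branch vertices and at most $2\max\{n,b\}+Ln^2$ vertices.*

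*Proof.* Put $s:=\lceil\sqrt b\rceil$. Colour the vertices one at a time from $n$ colours, subject to three rules:

- vertices at distance one or two get different colours;
- different edges get different pairs of colours;
- no colour is used more than $s$ times.

For a new vertex these rules exclude at most $\Delta^2+\Delta^2s+b/s\le4\Delta^2\sqrt b$ colours, so the colouring can be completed.

While one colour is unused and another is repeated, give the unused colour to a vertex of the repeated one. Add a new vertex for each colour that is still unused. Then add an edge between every two colour classes that are not yet joined. The resulting graph $H'$ has at most $\max\{n,b\}$ vertices, none isolated, and exactly one edge between any two classes.

Order each class, and connect consecutive vertices by new paths of length two. This graph arises from $K_n$ by type (i) stretchings that split off the vertices of a class in order. Finally, insert $2L$ vertices on each edge of $H'$. The vertices of $H$ and those inserted on edges of $H$ induce $H^{(L)}$, and the counts follow. □

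**Proposition 4.** *There is $c>0$ such that, for all large $n$, some stretching of $K_n$ has maximum degree three, at most $4n^2$ vertices, and $N_+$-rank at least $cn^2$. In particular, Conjecture 24 of* [13] *is false for all large $n$.*

*Proof.* We use Grigoriev's theorem [11] on Tseitin systems over bounded-degree expanders, in its dual form. There are constants $d_0,\gamma>0$ and, for every large $m$, an unsatisfiable system of between $m$ and $2m$ parity equations with the following properties. Each equation has between $2$ and $d_0$ variables, and each variable occurs twice. There is a linear functional $\mathcal L$ on the polynomials of degree at most $\gamma m$, modulo $x_i^2=x_i$, such that $\mathcal L(1)=1$, $\mathcal L(p^2)\ge0$ for $\deg p\le\gamma m/2$, and $\mathcal L$ vanishes on the indicator of every violating assignment of an equation.

As in [15], let the vertices of $H$ be the satisfying assignments of the individual equations, two being adjacent if they contradict each other. Then $H$ has bounded degrees and $O(m)$ vertices. Let $u_v$ be the indicator polynomial of $v$, put $u_0:=1$, and let $k$ be the largest integer with $2d_0(k+1)\le\gamma m$.

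For a product $p$ of $j\le k$ factors of the form $u_v$ or $1-u_v$, set $y(p):=(\mathcal L(pu_v))_v$. The polynomials $pu_v$, $p(1-u_v)$ and, for $vv'\in E(H)$, $p(1-u_v-u_{v'})$ equal their own squares. Hence $y(p)\in P_0$. The matrices $(\mathcal L(pu_vu_{v'}))_{v,v'}$ then show, by downward induction on $j$, that $y(p)\in P_{k-j}$. The vertex coordinates of $y(1)$ sum to the number of equations, which exceeds the size of every stable set. Thus $r_+(H)>k$.

Take $m$ to be a small constant times $n^2$, and apply Lemma 3 with $L=1$. Then use type (i) stretchings to split every vertex of degree at least four into two branch vertices, as long as possible. Since $\sum_v(\deg v-2)=n(n-3)$, this takes at most $n^2$ steps, each adding two vertices. Lemma 1(a) and (c) finish the proof. □

## 4. The $N_+$-rank of long subdivisions

An *$H$-quadratic* is a polynomial
$$h(x)=h_\emptyset+\sum_{i\in V(H)}h_ix_i+\sum_{ij\in E(H)}h_{ij}x_ix_j .$$
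Throughout this section $f$ is a fixed $H$-quadratic that is nonnegative on $\{0,1\}^{V(H)}$ and has $f_{ij}>0$ for every edge $ij$.

A *subcube* $C$ is obtained by fixing some variables; the others are *free*. Let $Z(C)$ be the set of zeros of $f$ in $C$. The *cells* of $C$ are its intersections with
$$\{x_i=0\},\qquad\{x_i=1\},\qquad\{x_i=1,\,x_j=0\},\qquad\{x_i=x_j=1\},$$
where $i$ is free and $j$ is a free neighbour of $i$.

Let $\nu$ be a probability distribution on $C$. An edge $ij$ is *rigid* for $(C,\nu)$ if $Z(C)$ contains a point with $x_i=x_j=0$ and a point with $x_i=x_j=1$, and
$$\mathbb E_\nu h=h_{ij}\quad\text{for every $H$-quadratic $h$ that vanishes on $Z(C)$.}$$
We call $(C,\nu)$ a *position* if the following hold.

(P1) Every cell $\Lambda$ has $\nu(\Lambda)>0$, and $\nu(x_i=1)\le1/50$ for every free $i$.

(P2) There are three *marked* edges, all rigid for $(C,\nu)$, such that for every cell $\Lambda$ one of them is rigid for $(\Lambda,\nu|\Lambda)$.

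Here $\nu|\Lambda$ is the conditional distribution. Every position has *depth* at least $0$. It has depth at least $k\ge1$ if, for every cell $\Lambda=C\cap\{x_i=0\}$, there is a position $(C',\nu')$ of depth at least $k-1$ such that $C'\subseteq\Lambda$ and some edge is rigid for both $(C',\nu')$ and $(\Lambda,\nu|\Lambda)$.

**Theorem 5.** *If there is a position of depth at least $k$, then $r_+(H^{(L)})>k$ for all sufficiently large $L$.*

Inductions of this general kind are standard (see [7]). Perturbing a sum of tight stable vectors is also the method of [4, Lemma 13]. The point here is that only the branches $x_i=0$ have to remain hard. The long paths take care of the other branches and of positive semidefiniteness.

Let $L\ge2$ and orient $H$ arbitrarily. For $x\in\{0,1\}^{V(H)}$, define a stable vector $\varphi(x)$ of $H^{(L)}$ that agrees with $x$ on $V(H)$. On the path $i,p_1,\dots,p_{2L},j$ of an edge oriented from $i$ to $j$, put
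$$\varphi(x)_{p_l}:=\begin{cases}1-x_i&\text{if $l$ is odd},\\ x_i&\text{if $l<2L$ is even},\\ x_i(1-x_j)&\text{if } l=2L.\end{cases}$$
This uses $L-x_ix_j$ inner vertices of the path, which is the maximum possible given $x$. Let $\varphi^{ij}(x)$ be $\varphi(x)$ with all inner vertices of this path set to $0$.

Let $\mathcal T(C)$ consist of the stable vectors obtained from some $\varphi(x)$, $x\in Z(C)$, by rearranging the chosen inner vertices on paths with two free ends, keeping their number on each path. Note that $\mathcal T(C')\subseteq\mathcal T(C)$ if $C'\subseteq C$. Put
$$\mathcal S(C):=\operatorname{span}\mathcal T(C),\qquad U(C):=\sum_{x\in C}\varphi(x).$$
Since $\mathcal T(C)\subseteq P_k$,
$$y\in P_k+\mathcal S(C)\quad\Longrightarrow\quad y+a\sum_{y'\in\mathcal T(C)}y'\in P_k\ \text{ for all large }a.\tag{1}$$

**Lemma 6.** *Let $ij$ be rigid for $(C,\nu)$, and let $z:=\mathbb E_\nu\varphi$. Modulo $\mathcal S(C)$, we have $\mathbf e_p\equiv-z$ for every inner vertex $p$ of the path of $ij$, and hence*
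$$\varphi^{ij}(x)\equiv\varphi(x)+(L-x_ix_j)z.\tag{2}$$
*Moreover, $-z\in P_0+\mathcal S(C)$.*

*Proof.* Over a zero with $x_i=x_j=0$, the path may carry
$$\{p_1,p_3,\dots,p_{2l-1}\}\cup\{p_{2l+2},p_{2l+4},\dots,p_{2L}\},\qquad0\le l\le L.$$
Over a zero with $x_i=x_j=1$, it may carry
$$\{p_2,p_4,\dots,p_{2l-2}\}\cup\{p_{2l+1},p_{2l+3},\dots,p_{2L-1}\},\qquad1\le l\le L.$$
Consecutive differences in the two lists show that all the vectors $\mathbf e_{p_l}$ are congruent. If $\eta\perp\mathcal S(C)$, then $h:=\eta^T\varphi$ is an $H$-quadratic that vanishes on $Z(C)$. So $\eta^Tz=h_{ij}=-\eta_{p_{2L}}$, which gives $z\equiv-\mathbf e_{p_{2L}}$.

For the last claim, take the vectors with $l=1$ in the two lists. The first has slack on the edge $p_2p_3$, and the second on $p_1p_2$. Adding $\mathbf e_{p_2}$ to their sum gives a vector of $P_0$. □

*Proof (of Theorem 5).* Let $L\ge18\cdot2^{|V(H)|}$ and $c_k:=2^{k+1}-1$. We prove by induction that every position $(C,\nu)$ of depth at least $k$ satisfies
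$$-z+\frac{c_k}{L}U(C)\in P_k+\mathcal S(C),\qquad\text{where }z:=\mathbb E_\nu\varphi.\tag{3}$$
Lemma 6 gives the case $k=0$. Let $k\ge1$. If $\Lambda$ is $C$ or a cell of $C$, consider the following formal combination of stable vectors:
$$\mathfrak m(\Lambda):=a\sum_{y\in\mathcal T(\Lambda)}[y]+\frac{c_{k-1}}L\sum_{x\in\Lambda}[\varphi(x)]+\frac1{6L|C|}\sum_{ij}\sum_{x\in\Lambda}[\varphi^{ij}(x)]-\sum_{x\in\Lambda}\nu(x)[\varphi(x)].$$
Here $ij$ ranges over the marked edges with both ends free in $\Lambda$, and $a$ is large. Let $y(\Lambda)$ be obtained by replacing each $[y]$ by $y$. Let $Y$ be obtained from $\mathfrak m(C)$ by replacing each $[y]$ by $yy^T$.

The matrix $Y$ is symmetric, and $\operatorname{diag}(Y)=Y\mathbf e_0=y(C)$. By (2),
$$y(C)\equiv\frac1L\Big(c_{k-1}+\frac1{2|C|}\Big)U(C)-\Big(\frac12+\frac1{8L}\Big)z\pmod{\mathcal S(C)}.$$
As $c_k=2c_{k-1}+1$ and $U(C)\in P_k$, statement (3) follows once we show that $Y$ certifies $y(C)\in P_k$.

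*Cells.* We claim that $y(\Lambda)\in P_{k-1}$ for every cell $\Lambda$. By (1) we may work modulo $\mathcal S(\Lambda)$. The negative term of $y(\Lambda)$ is $-\nu(\Lambda)z_\Lambda$, where $z_\Lambda:=\mathbb E_{\nu|\Lambda}\varphi$.

Suppose first that $\Lambda=C\cap\{x_i=0\}$, and take $(C',\nu')$ from the definition of depth. Lemma 6, applied twice to the common rigid edge, gives $z_\Lambda\equiv\mathbb E_{\nu'}\varphi$. By induction,
$$-z_\Lambda+\frac{c_{k-1}}LU(C')\in P_{k-1}+\mathcal S(\Lambda).$$
The vector $y(\Lambda)$ is $\nu(\Lambda)$ times this vector plus a nonnegative combination of stable vectors, as required.

Every other cell has $\nu(\Lambda)\le1/50$ and $|\Lambda|\ge|C|/4$. Take a marked edge that is rigid for $(\Lambda,\nu|\Lambda)$. By (2), its terms in $y(\Lambda)$ are congruent to a nonnegative multiple of $U(\Lambda)$ plus $\theta z_\Lambda$, where
$$\theta\ge\frac{L-1}{24L}\ge\frac1{48}>\nu(\Lambda).$$
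So $y(\Lambda)$ is congruent to a nonnegative combination of stable vectors. This proves the claim.

*Columns.* Let $v$ be a vertex of $H^{(L)}$ for which $\varphi(x)_v$ is not constant on $C$. On $C$ this function is $x_i$, $1-x_i$ or $x_i(1-x_j)$, where the variables shown are free, and $i$ is $v$ or an end of the path containing $v$. Hence $C$ splits into two or three cells, each fixing $x_i$, on each of which the function is constant.

For each of these cells $\Lambda$, all vectors occurring in $\mathfrak m(\Lambda)$ have the same $v$-coordinate. Moreover, $\mathfrak m(C)-\sum_\Lambda\mathfrak m(\Lambda)$ has nonnegative coefficients. Therefore each of $Y\mathbf e_v$ and $Y(\mathbf e_0-\mathbf e_v)$ is a sum of vectors $y(\Lambda)$ and nonnegative multiples of stable vectors. Both lie in $P_{k-1}$, and so does their sum $Y\mathbf e_0$.

If $\varphi(x)_v$ is constant on $C$, then $v$ is not on a path with two free ends. In this case the two columns are $0$ and $Y\mathbf e_0$, in some order.

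*Positive semidefiniteness.* Let $\eta\perp\mathcal S(C)$ and $h:=\eta^T\varphi$. By (P2), $\mathbb E_\nu[h\mid\Lambda]=\mathbb E_\nu h$ for every cell $\Lambda$. On $C$, the function $h$ is a linear combination of $1$ and indicator functions of cells. Hence $\mathbb E_\nu[(h-\mathbb E_\nu h)h]=0$, so $h$ is constant on the support of $\nu$. Thus $\varphi(x)\equiv z$ modulo $\mathcal S(C)$ for every $x$ in that support.

Choose a marked edge $ij$ and a point $x^0\in C$ with $x^0_i=0$. By (2), for $x$ in the support of $\nu$,
$$\varphi(x)=\tau_x+\frac1L\varphi^{ij}(x^0)-\frac1L\varphi(x^0)\qquad\text{with }\tau_x\in\mathcal S(C).$$
Consequently, for an arbitrary vector $\eta$,
$$\mathbb E_\nu(\eta^T\varphi)^2\le3\,\mathbb E_\nu(\eta^T\tau_x)^2+\frac3{L^2}\big(\eta^T\varphi^{ij}(x^0)\big)^2+\frac3{L^2}\big(\eta^T\varphi(x^0)\big)^2 .$$
For large $a$, independently of $\eta$, the first term is at most $a\sum_{y\in\mathcal T(C)}(\eta^Ty)^2$. The other two are dominated by positive terms of $\eta^TY\eta$, because $L\ge18|C|$. So $Y\succeq0$, and (3) is proved.

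Now consider the linear function
$$\ell(y):=f_\emptyset y_0+\sum_{i\in V(H)}f_iy_i+\sum_{ij\in E(H)}f_{ij}\Big(Ly_0-\sum_py_p\Big),$$
where $p$ runs over the inner vertices of the path of $ij$. It is nonnegative on stable vectors, vanishes on $\mathcal S(C)$, and satisfies $\ell(\varphi(x))=f(x)$. For a marked edge $ij$, rigidity gives $\ell(z)=f_{ij}$. The value of $\ell$ on the vector in (3) is therefore
$$-f_{ij}+\frac{c_k}L\sum_{x\in C}f(x),$$
which is negative for large $L$. Hence $P_k$ is not generated by the stable vectors. □

## 5. Registers

Fix $0<\varepsilon<1$, and put
$$t:=\lceil2/\varepsilon\rceil,\qquad M:=t!,\qquad B:=2t,\qquad D:=t^2M,\qquad\beta:=\lceil4B^D/\varepsilon^2\rceil.$$
Let $\Sigma\subseteq\{0,1\}^d$ be a nonempty set of *patterns*. Take one *group* of $D$ coordinates for each pattern and one for each *output* $l\in\{1,\dots,d\}$. Let $I$ be the disjoint union of the groups. The elements of $\mathcal A:=\{0,\dots,B-1\}^I$ are called *types*. A set $F\subseteq\mathcal A$ is *dense* if $|F|\ge\varepsilon|\mathcal A|$. It will be important that $\beta$ does not depend on $d$.

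**Lemma 7.** *Let $F$ be dense.*

(a) *For every group $\gamma$, the lattice generated by $F$ contains a 0-1 vector $\chi_\gamma$ with exactly $M$ ones, all in $\gamma$.*

(b) *All but at most $\beta$ groups $\gamma$ are* good *in the following sense: some type in $F$ agrees with $\chi_\gamma$ on $\gamma$, and the types in $F$ that vanish on $\gamma$ span $\mathbb R^{I\setminus\gamma}$.*

*Proof.* (a) Split $\gamma$ into $tM$ segments of $t$ coordinates. Within one segment, let $v_j$, $0\le j\le t$, be the incidence vector of the first $j$ coordinates. The $t+1$ sets $F+v_j$ lie in a box of size $(1+1/B)^t|\mathcal A|<2|\mathcal A|$, so two of them meet. Hence $F-F$ contains a nonzero 0-1 vector supported in the segment.

Take one such vector for each segment. At least $M$ of them have the same number $j\le t$ of ones, and we add $M/j$ of these.

(b) Choose a type uniformly at random. Call $\gamma$ *thin* if some event $E_\gamma$, prescribing all coordinates in $\gamma$, has $\Pr(F\mid E_\gamma)<\varepsilon/2$. A proper subspace contains at most a fraction $1/B<\varepsilon/2$ of a box with $B$ points on each side. So a group that is not thin is good.

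The events $E_\gamma$ of the thin groups are independent, and each has probability $p:=B^{-D}$. The covariance of the indicators of $E_\gamma$ and $F$ is at most $-p\varepsilon/2$. Bessel's inequality shows that the number of thin groups, multiplied by $p\varepsilon^2/4$, is at most $1$. □

For each dense $F$ we fix the following data once and for all:

- the vectors $\chi_\gamma$;
- for each $\alpha\in\Sigma$, a vector $y^{F,\alpha}\in\mathbb Z^F$ with
$$\sum_{a\in F}y^{F,\alpha}_a\,a=\chi_\alpha+\sum_{l:\,\alpha_l=1}\chi_l;\tag{4}$$
- a basis of the space $\{y\in\mathbb R^F:\sum_ay_aa=0\}$ consisting of integer vectors.

Choose an integer $w$ so that all entries of these finitely many vectors have absolute value at most $(w-2)/2$. Let $q:=\lceil100w/\varepsilon\rceil$.

A *register* consists of $q$ variables of each type. Write $a(i)$ for the type of $x_i$, and define the affine functions
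$$\rho:=\sum_ix_i\,a(i)-w\sum_{a\in\mathcal A}a,\qquad s_\gamma:=\frac1M\sum_{c\in\gamma}\rho_c .$$
The *penalty* of the register is
$$\Pi:=\lambda\sum_{c\in I}\rho_c(\rho_c-1)+\Big(\sum_{\alpha}s_\alpha-1\Big)^2+\sum_{\alpha\ne\alpha'}s_\alpha s_{\alpha'}+\sum_{l=1}^d\Big(s_l+\sum_{\alpha:\,\alpha_l=0}s_\alpha-1\Big)^2,$$
where $\alpha,\alpha'$ range over $\Sigma$. Take $\lambda$ so large that $\Pi>0$ at every 0-1 point with $\rho\notin\{0,1\}^I$. At the other 0-1 points all terms are nonnegative. So $\Pi\ge0$, and at a zero of $\Pi$ exactly one $s_\alpha$ equals $1$ and $(s_1,\dots,s_d)=\alpha$. We say that this zero *has pattern* $\alpha$.

A register is *in state $F$*, for a dense $F$, if:

- for each type outside $F$, all variables are fixed, exactly $w$ of them to $1$;
- for each type in $F$, at least $100w$ variables are free, and the rest are fixed to $0$.

The *random encoding* of $\alpha$ sets, independently for each $a\in F$, a uniformly chosen set of $w+y_a^{F,\alpha}$ free variables of type $a$ to $1$, and the other free variables to $0$.

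A real vector $\zeta$ indexed by the free variables is *neutral* if $\sum_i\zeta_ia(i)=0$. A *port* of a good output $l$ is a free variable whose type agrees with $\chi_l$ on the group $l$. Ports exist, and they have coefficient $1$ in $s_l$.

**Lemma 8.** *Consider a register in state $F$ and a pattern $\alpha$.*

(a) *The random encoding of $\alpha$ is a zero of $\Pi$ with pattern $\alpha$. Each free variable equals $1$ with probability at most $1/50$. Any prescribed values of two free variables have positive probability.*

(b) *The neutral vectors are spanned by neutral differences of zeros of $\Pi$ with pattern $\alpha$.*

(c) *Let $i$ be a port of $l$, and suppose that $\sum_jg_ja(j)$ agrees with $\chi_l$ on the group $l$. Then $g=\mathbf e_i+\zeta+g'$, where $\zeta$ is neutral and $g'$ is supported on variables that do not occur in $s_l$.*

*Proof.* In the random encoding, $\rho$ equals the right-hand side of (4), and each type has between $2$ and $2w$ ones. This gives (a).

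If $i,i'$ have the same type, then $\mathbf e_i-\mathbf e_{i'}$ is a difference of two outcomes of the encoding. We may also change the numbers of ones by any of the fixed basis vectors without changing $\rho$. These two kinds of differences span the neutral vectors, proving (b).

For (c), the vector $\sum_jg_ja(j)-a(i)$ vanishes on the group $l$. As $l$ is good, this vector is a linear combination of types in $F$ that vanish on that group. □

## 6. Sparse graphs of almost maximal rank

**Theorem 9.** *For every $\varepsilon>0$ there is $\Delta$ with the following property. For every large $b$ there is a graph $H$ on at most $b$ vertices, with all degrees between $1$ and $\Delta$, such that $r_+(H^{(L)})\ge(1-\varepsilon)b$ for all sufficiently large $L$.*

We keep the constants $\varepsilon$ and $\beta$ of Section 5, and put $\delta:=\varepsilon/(12\beta+18)$. There is an even $d$ such that, for every large $m$, some $d$-regular 5-connected graph $X$ on $m$ *nodes* has the following property:
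$$\text{any two disjoint sets of at least $\delta m$ nodes are joined by an edge.}\tag{5}$$
A random $d$-regular graph will do, by its connectivity [5], Friedman's eigenvalue bound [10] and the expander mixing lemma.

Place a register at every node $v$, with outputs indexed by the edges at $v$. Its patterns are all vectors of a prescribed parity, where these parities sum to $|E(X)|+1$ modulo $2$. Given patterns $\alpha^v$, call an edge $e=uv$ *satisfied* if $\alpha^u_e+\alpha^v_e=1$, and *violated* otherwise. The number of violated edges is always odd. Define
$$f:=\lambda'\sum_v\Pi_v+\frac12\Big(\sum_{e=uv}(s^u_e+s^v_e-1)^2-1\Big),$$
reduced by $x_i^2=x_i$. For large $\lambda'$ we have $f\ge0$ on the cube. Its zeros are the points at which all penalties vanish and exactly one edge is violated.

All the affine functions involved have nonnegative linear coefficients, so all $f_{ij}$ are nonnegative. Let $H$ be the graph of the pairs with $f_{ij}>0$. It has $b_0:=mq|\mathcal A|$ vertices. Its degrees are at most $\Delta:=(d+1)q|\mathcal A|$, which depends only on $\varepsilon$. Variables of different registers $u,v$ are adjacent only if $e=uv$ is an edge of $X$ and they occur in $s^u_e$ and $s^v_e$.

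A *stage* consists of a subcube $C$ and a partition $V(X)=A\cup Q\cup W$ such that:

(S1) $X[A]$ is 5-connected, $|Q|\le(1-\varepsilon)m$, $|W|<\delta m$, and $W$ has at most $4|W|$ neighbours in $A$;

(S2) each register in $A$ is in some state $F_v$, each other register is fixed to a zero of its penalty, and all edges with both ends outside $A$ are satisfied.

Fix a stage. For $v\in A$, let $\Omega_v$ be the set of patterns at $v$ that satisfy all edges leaving $A$. Let $\pi$ be the distribution on $C$ that picks $\alpha^v\in\Omega_v$ uniformly and then its random encoding, independently for all $v\in A$. For an odd set $J$ of edges of $X[A]$, let $\mu_J$ be $\pi$ conditioned on $J$ being the set of violated edges.

**Lemma 10.** *The distribution $\mu_J$ is well defined. Let $S\subseteq A$ with $|S|\le4$. The law of the registers in $S$ under $\mu_J$ is their law under $\pi$, conditioned on the violated edges of $X[S]$ being exactly those in $J$.*

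*Proof.* Take patterns on $S$ that satisfy this condition, and extend them arbitrarily to $A$. The set of violated edges differs from $J$ in an even number of edges, all meeting $A\setminus S$. Flipping the outputs of two edges of $X[A]$ at a common node changes the status of exactly these two edges. Since $X[A\setminus S]$ is connected, such flips at nodes of $A\setminus S$ remove the difference.

The extensions with violated set $J$ are the solutions of a linear system over $GF(2)$. The patterns on $S$ affect only its right-hand side, so the number of extensions is always the same. □

Call an edge $e$ of $X[A]$ *good* if the output $e$ is good at both ends. Two ports of $e$, one at each end, are adjacent in $H$. We say that this edge of $H$ *lies over* $e$.

By (5), stable sets of $X$ have at most $3\delta m$ nodes. Since $|A|\ge\varepsilon m/2$, Turán's theorem shows that $X[A]$ has average degree at least $2\beta+2$. At most $\beta|A|$ of its edges are not good, so at least $|A|$ are good. For large $m$ we can therefore choose a set $J_0$ of three good edges at pairwise distance at least four in $X$. Put $\nu:=\mu_{J_0}$, and mark one edge of $H$ over each edge of $J_0$.

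Let $\Lambda$ be $C$ or a cell of $C$. Let $S_0$ be the set of nodes whose registers contain a variable that is free in $C$ but fixed in $\Lambda$. Then $S_0$ is empty, a single node, or two adjacent nodes. An edge of $X[A]$ is *far* if both its ends have distance at least two from $S_0$ in $X$. Of any three edges at pairwise distance at least four, at least two are far.

**Lemma 11.** *Every edge of $H$ that lies over a good far edge is rigid for $(\Lambda,\nu|\Lambda)$. In particular, $(C,\nu)$ is a position.*

*Proof.* By Lemma 8(a), $\mu_J(\Lambda)>0$ for every odd $J$, and (P1) holds. Property (P2) follows from the first assertion.

Let $ij$ lie over the good far edge $e=uv$. The distribution $\mu_{\{e\}}|\Lambda$ is supported on $Z(\Lambda)$, and it gives positive probability to all four values of $(x_i,x_j)$. It remains to consider an $H$-quadratic $h$ that vanishes on $Z(\Lambda)$, and to show that $\mathbb E_\nu[h\mid\Lambda]=h_{ij}$.

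On $C$, write $h=\sum_{e'}h^{e'}$, where $e'$ runs over the edges of $X[A]$ and $h^{e'}$ depends only on the two registers at its ends. Put
$$\kappa_{e'}:=\mathbb E_\pi[h^{e'}\mid e'\text{ violated}]-\mathbb E_\pi[h^{e'}\mid e'\text{ satisfied}].$$
Apply Lemma 10 to $S_0\cup e'$. This set contains no far edge other than possibly $e'$. If $e'$ is far, its registers are independent of those in $S_0$. Hence, for odd sets $J,J'$ that differ only in far edges,
$$\mathbb E_{\mu_J}[h\mid\Lambda]-\mathbb E_{\mu_{J'}}[h\mid\Lambda]=\sum_{e'\in J\setminus J'}\kappa_{e'}-\sum_{e'\in J'\setminus J}\kappa_{e'}.$$
The conditional expectation is $0$ when the set has one element. So all far edges have the same value of $\kappa$. Removing two far edges from $J_0$ now gives
$$\mathbb E_\nu[h\mid\Lambda]=2\kappa_e.\tag{6}$$

Let $x^u$ denote the vector of free variables at $u$. For adjacent nodes $u,u'$, let $\langle\cdot,\cdot\rangle_{uu'}$ be the bilinear part of $h$ between $x^u$ and $x^{u'}$. Put
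$$g_u:=\mathbb E_\pi[x^u\mid\alpha^u_e=1]-\mathbb E_\pi[x^u\mid\alpha^u_e=0],$$
and define $g_v$ likewise. Under $\pi$ the bits $\alpha^u_e$ and $\alpha^v_e$ are uniform and independent. Terms depending on a single register therefore cancel in $\kappa_e$, and
$$2\kappa_e=\langle g_u,g_v\rangle_{uv}.\tag{7}$$

We claim that, for neutral vectors $\zeta$ at $u$ and $\zeta'$ at $v$,
$$\langle\zeta,\zeta'\rangle_{uv}=\langle\zeta,g_v\rangle_{uv}=\langle g_u,\zeta'\rangle_{uv}=0.\tag{8}$$
Take a point in the support of $\mu_{\{e\}}|\Lambda$, with patterns $\alpha$ at $u$ and $\alpha'$ at $v$. By Lemma 8(b), we may assume that $\zeta=\xi_1-\xi_2$, where $\xi_1,\xi_2$ are zeros of $\Pi_u$ with pattern $\alpha$. We assume the same for $\zeta'$ and $\alpha'$. Overwriting the two registers in the four possible ways gives four points of $Z(\Lambda)$. The alternating sum of $h$ over them is $\langle\zeta,\zeta'\rangle_{uv}$, which is therefore $0$.

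Next take any $x\in Z(\Lambda)$ with pattern $\alpha$ at $u$, and overwrite this register by $\xi_1$ and by $\xi_2$. Subtracting the two values of $h$ shows that
$$\sum_{u'\in A:\ uu'\in E(X)}\langle\zeta,x^{u'}\rangle_{uu'}\quad\text{does not depend on }x.\tag{9}$$
Choose a far edge $e'\in J_0$ that does not contain $u$. Compare the expectations of (9) under $\mu_{\{e\}}$ and $\mu_{\{e'\}}$, both conditioned on $\Lambda$ and on $\alpha^u=\alpha$. Apply Lemma 10 to $S_0\cup\{u,u'\}$. For $u'\ne v$ this set contains neither $e$ nor $e'$, so $x^{u'}$ has the same law in both cases. For $u'=v$ the two means of $x^v$ differ by $\pm g_v$. Hence $\langle\zeta,g_v\rangle_{uv}=0$, and (8) follows by symmetry.

By (4), Lemma 8(c) applies to $g_u$ and to $g_v$. A variable at $u$ that does not occur in $s^u_e$ has no neighbour in the register at $v$, and vice versa. So there are neutral vectors $\zeta,\zeta'$ with
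$$h_{ij}=\langle\mathbf e_i,\mathbf e_j\rangle_{uv}=\langle g_u-\zeta,\ g_v-\zeta'\rangle_{uv}.$$
By (8), (7) and (6), this equals $\mathbb E_\nu[h\mid\Lambda]$. □

*Proof (of Theorem 9).* Let $k:=\lfloor(1-\varepsilon)^3b_0\rfloor$. Start with the stage in which $A=V(X)$ and all variables are free. Given a stage and a free variable $x_i$, of type $a$ at the node $v$, we make the following *move*. Fix $x_i=0$, and then distinguish three cases.

1. If at least $100w$ variables of type $a$ at $v$ are still free, do nothing more.
2. Otherwise, if $F_v\setminus\{a\}$ is dense, fix these variables so that exactly $w$ equal $1$, and remove $a$ from $F_v$.
3. Otherwise, transfer $v$ from $A$ to $Q$, and restore (S1) and (S2) as described below.

A type reaches case 2 or 3 only after more than $q-100w\ge(1-\varepsilon)q$ moves on its variables. A node enters $Q$ only after this has happened to more than $(1-\varepsilon)|\mathcal A|$ of its types. During the first $k$ moves we thus have
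$$|Q|\le\frac{k}{(1-\varepsilon)^2q|\mathcal A|}\le(1-\varepsilon)m.$$

In case 3 we prune $A$, in a manner similar to the expansion correction of [2]. Suppose that $X[A]$ is not 5-connected. Removing at most four nodes splits it into two nonempty parts with no edge between them. By (5), one part has fewer than $\delta m$ nodes. Transfer this part to $W$.

The new $W$ has fewer than $2\delta m$ nodes, and at most $4|W|<8\delta m$ neighbours in the new $A$. Since $|A|>(\varepsilon-2\delta)m\ge9\delta m$, at least $\delta m$ nodes of $A$ have no neighbour in $W$. So (5) gives $|W|<\delta m$ again. Repeating this step restores (S1).

Now choose an edge $e$ of the new $X[A]$, and a point with $x_i=0$ in the support of the old $\mu_{\{e\}}$. Fix all registers that have left $A$ according to this point. This restores (S2).

In all three cases we obtain a stage whose position $(C',\nu')$ has $C'\subseteq\Lambda:=C\cap\{x_i=0\}$. One of its marked edges lies over an edge of $X$ with both ends at distance at least two from $v$. The registers at these ends were not changed by the move. Hence the marked edge also lies over a good far edge of the old stage. By Lemma 11 it is rigid for both $(C',\nu')$ and $(\Lambda,\nu|\Lambda)$.

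By downward induction on $j$, every stage reached in $j\le k$ moves gives a position of depth at least $k-j$. Theorem 5 yields $r_+(H^{(L)})\ge(1-\varepsilon)^3b_0$ for large $L$.

Given a large $b$, choose the largest $m$ with $b_0\le b$. Then $b_0\ge(1-\varepsilon)b$. Join each isolated vertex of $H$ to another vertex of its register. This respects the degree bound and, by Lemma 1(a), does not lower the rank of $H^{(L)}$. Running the construction with $\varepsilon/4$ in place of $\varepsilon$ proves the theorem. □

## 7. On the largest rank of a stretched clique

For $b\ge n\ge4$, let $R_0(n,b)$, $R(n,b)$ and $R_+(n,b)$ be the largest values of $r_0$, $r$ and $r_+$ over the stretchings of $K_n$ with at most $b$ branch vertices. Conjecture 24 of [13] would give $R_0(n,b)=R(n,b)=n-2$ for every $b$.

**Theorem 12.** *Let $R_\sharp$ be any of $R_0$, $R$ and $R_+$.*

(a) *For every $\varepsilon>0$ there is $c>0$ such that*
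$$(1-\varepsilon)b\le R_\sharp(n,b)\le b-2\qquad\text{whenever }n\le b\le cn^2.$$

(b) *Let $b=b(n)\ge n$ and $n\to\infty$. Then $R_\sharp(n,b)/b\to1$ if and only if $b=o(n^2)$.*

(c) *Uniformly for $b\ge n\ge4$, we have $R_\sharp(n,b)=\Theta(\min\{b,n^2\})$.*

*Proof.* (a) The upper bound is in Proposition 2. Take $\Delta$ from Theorem 9, and choose $c\le1/(25\Delta^4)$ so small that Theorem 9 applies to every $b\ge1/c$. If $n\le b\le cn^2$, then $b\ge1/c$ and $n\ge5\Delta^2\sqrt b$. By Lemma 3, the graph $H^{(L)}$ of Theorem 9 is an induced subgraph of a stretching of $K_n$ with at most $b$ branch vertices. Now apply Lemma 1(a).

(b) Sufficiency follows from (a). If $b\ge c'n^2$ along a subsequence, with $c'>0$, then Proposition 2 gives $R_\sharp(n,b)/b\le1-c'/(3c'+1)$ there.

(c) The upper bound is again Proposition 2. For large $n$, the lower bound follows from (a) with $\varepsilon=1/2$ and from monotonicity in $b$. For the remaining $n$, Lemma 1(c) gives $R_\sharp(n,b)\ge1$. □

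*Remark 1.* Nonnegative quadratics in $b$ binary variables are sums of squares of polynomials of degree about $b/2$ (see [9]). So a functional like the one in Proposition 4, taking a negative value on $f$, could not account for $(1-\varepsilon)b$ rounds. The proof of Theorem 5 instead chooses a new certificate in each round.

Our proof of Theorem 9 uses paths whose length is at least exponential in $b$, and we do not know whether paths of bounded length suffice. We have also not determined the smallest $n$ for which the conjecture fails, nor the best constant in front of $n^2$, which Proposition 2 bounds by $1/4$.

## References

1. Aguilera, N.E., Escalante, M.S., Fekete, P.G.: On the facets of lift-and-project relaxations under graph operations. Discrete Appl. Math. **164**, 360–372 (2014)
2. Alekhnovich, M., Arora, S., Tourlakis, I.: Towards strong nonapproximability results in the Lovász–Schrijver hierarchy. Proc. 37th ACM Symposium on Theory of Computing (2005)
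3. Au, Y.H., Tunçel, L.: On rank-monotone graph operations and minimal obstruction graphs for the Lovász–Schrijver SDP hierarchy. arXiv:2401.01476
4. Au, Y.H., Tunçel, L.: Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator. arXiv:2501.07413
5. Bollobás, B.: Random Graphs, 2nd edn. (Cambridge University Press, 2001)
6. Boulala, M., Uhry, J.-P.: Polytope des indépendants d'un graphe série-parallèle. Discrete Math. **27**, 225–243 (1979)
7. Buresh-Oppenheim, J., Galesi, N., Hoory, S., Magen, A., Pitassi, T.: Rank bounds and integrality gaps for cutting planes procedures. Theory Comput. **2**, 65–90 (2006)
8. Escalante, M.S., Montelar, M.S., Nasini, G.L.: Minimal $N_+$-rank graphs: progress on Lipták and Tunçel's conjecture. Oper. Res. Lett. **34**, 639–646 (2006)
9. Fawzi, H., Saunderson, J., Parrilo, P.A.: Sparse sums of squares on finite abelian groups and improved semidefinite lifts. Math. Program. **160**, 149–191 (2016)
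10. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. **195**, no. 910 (2008)
11. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. **259**, 613–622 (2001)
12. Lee, S.-M., Mitchem, J.: An upper bound for the harmonious chromatic number of a graph. J. Graph Theory **11**, 565–567 (1987)
13. Lipták, L., Tunçel, L.: The stable set problem and the lift-and-project ranks of graphs. Math. Program. Ser. B **98**, 319–353 (2003)
14. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
15. Schoenebeck, G., Trevisan, L., Tulsiani, M.: A linear round lower bound for Lovász–Schrijver SDP relaxations of vertex cover. Proc. 22nd IEEE Conference on Computational Complexity (2007)
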